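# Federated Progressive Sparsification without Regrowth: A Tight 1/log T Worst-Case Rate for the Unmasked Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive sparsification removes weights from a federated model round by round and never restores them. The convergence analysis of FedSparsify bounds the gradient on the surviving weights. We determine what can be guaranteed for the whole gradient. We consider smooth, Lipschitz, nonconvex objectives with bounded client dissimilarity that depend on only $\tilde O(T)$ out of $d\ge\tilde\Omega(T^2)$ weights, so that the target sparsity costs nothing. Under FedSparsify's $T$-round pruning schedule, with the other problem parameters fixed, the minimax squared gradient norm over all randomized methods without regrowth is $\Theta(1/\log T)$. With exact gradients, a method that follows the same schedule and may regrow weights achieves $O(1/T)$. For exact gradients and a general schedule $(s_t)$ that ends at sparsity at least $1/2$, the minimax rate in sufficiently high dimension is $\Theta(1/H)$, where $H=\min_t\{t+\log_2(1/s_t)\}$. The lower bound rests on an objective that detects a pruned weight and doubles the effect of its absence at each of logarithmically many stages.

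## 1 Introduction

Federated training exchanges model parameters in every round, so a model that shrinks during training saves both communication and inference time. FedSparsify, due to Stripelis, Gupta, Ver Steeg and Ambite [1], shrinks the model by magnitude pruning along the polynomial schedule of Zhu and Gupta [2]. Pruning is permanent. Theorem 1 of [1] bounds the average of $\|m^{(t)}\odot\nabla f(w^{(t)})\|^2$, where $m^{(t)}$ is the current mask, by an $O(1/\sqrt{TS})$ term plus a term that measures the pruned weights. Here $T$ is the number of rounds and $S$ the number of local steps.

This criterion cannot tell a good mask from a bad one. A method that fixes an arbitrary mask before seeing any data satisfies it at the dense rate. The natural improvement is a bound on $\|\nabla f\|^2$, which would also certify that no pruned weight is needed to first order. Such a bound requires that a sparse stationary point exist. We grant this in a strong form: the objective depends on only a small, unknown set of weights.

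There is reason to expect a polynomial rate under this assumption. The first purge removes about a $1/T$ fraction of the weights, and a method could choose them at random. We show that the expectation is wrong. Our results are for smooth nonconvex objectives in high dimension.

- **Lower bound.** Once a fraction $s_t$ of the weights has been pruned for good, all later rounds together are worth only $O(1+\log(1/s_t))$ dense rounds in the worst case (Theorem 1). This holds for every pruning criterion, aggregation rule and optimizer, even with exact gradients on the pruned weights.
- **Matching method.** A simple method without regrowth gains a logarithmic number of dense rounds (Theorem 2). For the schedule used in [1], the minimax rate is therefore $\Theta(1/\log T)$ (Corollary 4).
- **Separation.** With exact gradients, regrowing each relevant weight at most once restores the rate $O(1/T)$ (Proposition 3). Forbidding regrowth thus increases the number of rounds exponentially.

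## 2 Background and Related Work

**Pruning in Centralized Training.** Evci et al. [3] observed that sparse training can stall at points from which dense training makes progress, and RigL [4] uses gradients of pruned weights to regrow them. Srinivas et al. [5] study sparse linear regression problems on which particular methods without weight recovery fail. Elesedy et al. [6] study support recovery by iterative magnitude pruning in linear models.

Analyses of the full gradient rely on access to the removed directions. Mohtashami et al. [7] obtain a bound that depends on the ratio of the full gradient norm to the masked one. Ma et al. [8] require that every weight be trained in each cycle. These works analyze specific algorithms. We know of no earlier algorithm-independent rate for training under a prescribed schedule of nested masks.

**Pruning in Federated Training.** PruneFL [9] and FedDST [10] allow regrowth, while FedSparsify [1] does not. The theorem of [1] follows Theorem 2 of [9], and both concern the masked gradient. We work under their assumptions.

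**Oracle Lower Bounds.** Without pruning, the optimal squared gradient norm after $T$ queries is of order $1/T$ for exact gradients [11] and $1/\sqrt T$ for stochastic gradients [12]. We borrow three devices from this literature:

- chains of smooth gates, from Carmon et al. [11];
- random directions that hide a chain from randomized algorithms [11, 13];
- alternating links among clients, from Arjevani and Shamir [14].

An ordinary chain of length $M$ resists about $M$ queries. The new ingredient here is a chain of length $O(\log T)$ that resists all $T$ rounds once a single hidden weight is lost. Its successive narrowing of a hidden set is similar in spirit to adaptive attacks on linear sketches [15].

## 3 Progressive Methods and FedThaw

**Objectives.** There are $N$ clients with objectives $f_k:\mathbb R^d\to\mathbb R$, and $f=\frac1N\sum_k f_k$. A schedule is a sequence $0\le s_1\le\dots\le s_T<1$. We assume the following.

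- **(A1)** Each $\nabla f_k$ is $L$-Lipschitz, and $f$ is $L_p$-Lipschitz.
- **(A2)** Stochastic gradients are unbiased, have variance at most $\sigma^2$, and use independent randomness.
- **(A3)** $\|\nabla f_k(w)-\nabla f(w)\|\le\epsilon$ for all $k$ and $w$.
- **(A4)** $f(0)-\inf f\le\Delta$.
- **(A5)** All $f_k$ depend only on one unknown set of at most $K\le(1-s_T)d$ *relevant* weights.

Assumptions (A1)–(A3) are those of [1]. Under (A5), every model can be brought to the target sparsity without changing its loss.

**Methods.** A *progressive method* is any randomized procedure of the following form. It starts with the pruned set $P_0=\emptyset$. In round $t$, each client makes $S$ adaptive queries to its own objective at points that vanish on $P_{t-1}$. Each query returns a gradient on all $d$ coordinates. All information is then shared, and the server chooses $P_t$ with $|P_t|\ge\lfloor s_td\rfloor$. The output $\hat w$ must vanish on $P_T$.

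The method has *regrowth budget* $R$ if $\sum_t|P_{t-1}\setminus P_t|\le R$. These rules must hold for every sequence of answers. FedSparsify-Global is a progressive method with $R=0$. So is FedSparsify-Local whenever its majority vote reaches the scheduled sparsity, as it does for identical clients with exact gradients and a common tie-breaking rule.

**Pruning Schedule.** The schedule of [1], with zero initial sparsity and pruning in every round, has $s_t=0$ for $t\le t_0$ and

$$s_t=s_T\Big[1-\Big(1-\frac{t-t_0}{T-t_0}\Big)^n\Big],\qquad t_0\le t\le T. \tag{1}$$

The experiments of [1] use $t_0=1$ and $n=3$. For $n\ge1$ and $1\le t_0<T$,

$$s_{t_0+1}\ge s_T/T,\qquad s_t\le nt/T. \tag{2}$$

**FedThaw.** Our matching method hides the pruned weights in a larger random set of weights that are alive but frozen at zero. At each step it thaws half of that set. The current iterate does not depend on which half will thaw, so the step captures at least half of the squared gradient in expectation.

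> **Algorithm 1: FedThaw** ($U$ steps of $V$ rounds each, with $UV\le T$ and $s_{UV}\le2^{-U}$)
>
> 1. Order the weights uniformly at random. Let $Z_r$ be the first $\lfloor d/2^r\rfloor$ of them. Set $w_0=0$.
> 2. For $r=1,\dots,U$: spend $V$ rounds querying at $w_{r-1}$, and let $\bar g_r$ be the average of the $NSV$ gradients. Set $w_r=w_{r-1}-L^{-1}\,\bar g_r\odot\mathbf 1_{Z_r^c}$. In each of these rounds $t$, let $P_t$ be the first $\lfloor s_td\rfloor$ weights.
> 3. Draw $r$ uniformly from $\{0,\dots,U-1\}$. Let $\hat w$ keep the $K$ largest entries of $w_r$ in magnitude.
> 4. In the remaining rounds, prune further weights outside the support of $\hat w$. Output $\hat w$.

## 4 Convergence Analysis

Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 1.** *Fix a schedule, a round $t$ with $s_t>0$, and a budget $R\ge0$. Consider either of two settings:*

- *(a) $N\ge2$, with $q=t$ and $G=\min\{L\Delta,L_p^2,\epsilon^2\}$;*
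- *(b) identical clients, with $q=St$ and $G=\min\{L\Delta,L_p^2\}$.*

*Suppose that $K_0\le K\le(1-s_T)d$ and $d\ge K_0/s_t$, where*

$$K_0=C\Big(q+\frac{R+1}{s_t}\log\frac2{s_t}\Big)\log\frac{2NST(R+1)}{s_t}.$$

*For every progressive method with regrowth budget $R$, there is an instance satisfying (A1)–(A5) with the following property. Even when queries return exact values and gradients, with probability at least $0.9$ the output and every point queried in the $T$ rounds satisfy*

$$\|\nabla f(w)\|^2\ \ge\ \frac{c\,G}{q+\log(1/s_t)}.$$

The proof is in Appendix A. The instance hides about $(R+1)/s_t$ weights among the irrelevant ones until round $t$, so that some of them are pruned and never regrown. It then presents a chain of blocks. Each block has a secret *key* direction, and an open block reveals the key of the next one.

The revealed key is mixed with one *tag* direction for each hidden weight that is still under suspicion. A method can drop a tag by moving the corresponding weight away from zero. It cannot do this for a pruned weight, and it never sees that weight's tag separately from the key. Tags double in size from block to block. After $O(1+\log(1/s_t))$ blocks they are too large for the next gate to open, and any point with an unopened gate has a large gradient.

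The pruning term in the bound of [1] does not detect this failure. Started at zero with exact gradients, FedSparsify-Global keeps all irrelevant weights at zero. By (A5) it then prunes only zeros, so its pruning term vanishes identically.

**Theorem 2.** *Under (A1)–(A5), if $U,V\ge1$ are integers with $UV\le T$ and $s_{UV}\le2^{-U}$, then FedThaw is a progressive method with $R=0$, and*

$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{8L\Delta}{U}+\frac{6U\sigma^2}{NSV}.$$

**Proposition 3.** *Assume (A1)–(A5) and $\sigma=0$. For every schedule, a progressive method with budget $R=K$ achieves $\|\nabla f(\hat w)\|^2\le2L\Delta/T$. If $K\le d/2$ and $t\le T$, a method with budget $R\ge4s_tK$ achieves $\|\nabla f(\hat w)\|^2\le2L\Delta/t$ with probability at least $1/2$.*

Both are proved in Appendix B.

## 5 Evaluation of Pruning Schedules

We now evaluate the bounds on concrete schedules. Let $\mathcal E$ be the infimum, over progressive methods with $R=0$, of the worst-case value of $\mathbb E\|\nabla f(\hat w)\|^2$ under (A1)–(A5). Define

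$$H=\min_{t:\,s_t>0}\ \{t+\log_2(1/s_t)\}.$$

**Corollary 4.** *Let $N\ge2$, $s_T\ge1/2$, $K\le(1-s_T)d$ and $\min\{L_p^2,\epsilon^2\}\ge L\Delta$.*

1. *Suppose $\sigma=0$, and $K$ and $d$ meet the conditions of Theorem 1(a) at a round attaining $H$. Then $\mathcal E=\Theta(L\Delta/H)$.*
2. *Take schedule (1) with a fixed $n\ge1$. Suppose $K\ge CT\log^2(NST)$ and $d\ge CT^2\log^2(NST)$. If $\sigma=0$, then $\mathcal E=\Theta\big(L\Delta/(t_0+\log T)\big)$. If $t_0=1$, then $\mathcal E=\Theta(L\Delta/\log T)$ as $T\to\infty$, for every fixed $\sigma$.*

*Proof.* The lower bounds follow from Theorem 1(a). For part 2, apply it at $t=t_0+1$ and use (2).

For the upper bound in part 1, take $U=\lfloor H/2\rfloor$ and $V=1$. Then $U\le T$, and $U+\log_2(1/s_U)\ge2U$ gives $s_U\le2^{-U}$. If $U=0$, output $0$ and use $\|\nabla f(0)\|^2\le2L\Delta$.

In part 2, the choice $U=t_0$, $V=1$ gives $8L\Delta/t_0$ when $\sigma=0$. For large $T$ we may also take $U=\lfloor\frac14\log_2T\rfloor$ and $V=\lfloor\sqrt T/(nU)\rfloor$. By (2), $s_{UV}\le T^{-1/2}\le2^{-U}$. This choice gives $O\big(L\Delta/\log T+\sigma^2\log^2T/\sqrt T\big)$. ∎

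| Method | Criterion | Rate |
|---|---|---|
| Arbitrary mask fixed in advance | masked gradient | $O(L\Delta/T)$ |
| Dense gradient descent | full gradient | $O(L\Delta/T)$ |
| Schedule (1), regrowth budget $K$ | full gradient | $O(L\Delta/T)$ |
| Schedule (1), no regrowth | full gradient | $\Theta(L\Delta/(t_0+\log T))$ |

*Table 1: Squared gradient norm with exact gradients, under the conditions of Corollary 4(2).*

**Schedule Parameters.** The exponent $n$ affects only constants, and in setting (a) the lower bound does not decrease with $S$. Only a longer dense warm-up improves the order of the rate.

**Communication Cost.** Suppose that a schedule guarantees $\|\nabla f(\hat w)\|^2\le\varepsilon$ without regrowth in all dimensions, in the setting of Corollary 4(1). Then $H\ge cL\Delta/\varepsilon$. Hence, for small $\varepsilon$, the sparsity must stay below $e^{-\Omega(L\Delta/\varepsilon)}$ for $\Omega(L\Delta/\varepsilon)$ rounds. This is the order of the number of rounds that dense gradient descent needs. If every round exchanges the surviving weights, as in [1], the worst-case saving over dense gradient descent is at most a constant factor.

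**Amount of Regrowth.** Once $K$ exceeds $t$ by logarithmic factors, Theorem 1(a) at round $t$ tolerates a budget of $s_tK$ divided by logarithmic factors. Proposition 3 obtains the value of $t$ dense rounds from a budget of $4s_tK$. So the budget allowed in Theorem 1 is of the right order up to logarithms.

## 6 Conclusion

For smooth nonconvex objectives in high dimension, the mask in the FedSparsify guarantee cannot be removed at any polynomial rate, whatever method without regrowth follows its schedule. The best possible rate for the full gradient is $1/\log T$. With exact gradients, either regrowth or a dense warm-up proportional to $T$ restores the dense rate.

These are worst-case statements. The hard instance is artificial and its constants are large, so the results do not contradict the experiments of [1]. We leave open the rate in dimensions well below $T^2$, and the tight rate for a long warm-up with noisy gradients.

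## Appendix A: Proof of Theorem 1

We construct a random instance at unit scale, prove three deterministic lemmas about it, and then analyze an arbitrary method.

### A.1 The instance

**Parameters.** Set

$$\gamma=\frac1{200},\qquad p=\Big\lceil\frac{200(R+1)}{s_t}\Big\rceil,\qquad J=\Big\lceil\log_4\frac8{s_t}\Big\rceil,\qquad\theta_j=2^j\sqrt{\gamma/p}.$$

Let $M=q+J+1$ and $Q=NST+1$. Let

$$D_0=\lceil128\log(200QM)\rceil,\qquad D=p+\lceil8\cdot10^4\,p\log(200QpM)\rceil.$$

There are $M$ blocks of weights at fixed positions: $x_j\in\mathbb R^{D_0}$ for $-q\le j\le0$, and $x_j\in\mathbb R^D$ for $1\le j\le J$. The *hidden weights* $v_1,\dots,v_p$ occupy uniformly random distinct positions outside the blocks. The number of relevant weights is $K_1=p+(q+1)D_0+JD$. It satisfies $K_1\le K_0/4$ when the constant in $K_0$ is large enough.

For $j\le0$, the key $a_j$ is a uniformly random unit vector. For $j\ge1$, the key and tags $(a_j,b_{j,1},\dots,b_{j,p})$ form a uniformly random orthonormal frame. All these choices are independent.

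**Cutoffs.** Let $\chi_{\alpha,\beta}$ be a fixed smooth nondecreasing function that equals $0$ on $(-\infty,\alpha]$ and $1$ on $[\beta,\infty)$. Put

$$\chi=\chi_{1/2,1},\qquad h=\chi_{1/8,1/4},\qquad\kappa=1-\chi_{2,3},$$

$$\varrho(r)=\int_0^r\chi_{1,2}(r')\,dr',\qquad\tau(z)=5-\int_0^z\big(1-\chi_{4,5}(|z'|)\big)dz'.$$

Thus $0\le\tau\le10$ and $-1\le\tau'\le0$. Moreover $\tau(z)=5-z$ for $|z|\le4$, and $\tau'(z)=0$ for $|z|\ge5$.

**Gates.** Let $\lambda_j=\langle a_j,x_j\rangle$. For $j\ge1$, define

$$z_{j,i}=\frac{\langle b_{j,i},x_j\rangle}{\theta_j},\qquad h_{j,i}=h(z_{j,i}),\qquad\mu_j=\theta_j^2\sum_ih_{j,i},\qquad\ell_j=\lambda_j-\theta_j^2\sum_ih_{j,i}\,\tau(z_{j,i}).$$

For $j\le0$, set $\mu_j=0$ and $\ell_j=\lambda_j$. Also set $h_{0,i}=1$ for all $i$. The gates are

$$\Gamma_j=\kappa(\|x_j\|)\;\chi_{1/2,3/4}(\ell_j)\;\big(1-\chi_{\gamma/2,\gamma}(\mu_j)\big),\qquad\Gamma_{-q-1}\equiv1.$$

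Since $\ell_j\le\lambda_j$,

$$\Gamma_j=0\quad\text{if }\lambda_j\le\tfrac12,\text{ or }\|x_j\|\ge3,\text{ or }\mu_j\ge\gamma. \tag{3}$$

**Links.** For $0\le j<J$, let

$$g_{j,i}=\Gamma_jh_{j,i},\qquad u_{j,i}=\chi(g_{j,i})\big(1-h(|v_i|/\theta_j)\big).$$

Informally, $g_{j,i}$ says that block $j$ suspects weight $i$, and $u_{j,i}$ says that the suspect has not moved away from zero. The link into block $j$ is

$$\Lambda_j=\kappa(\|x_j\|)\Big[\chi(\Gamma_{j-1})\Big(\tfrac12\|x_j-a_j\|^2-9\Big)+\Sigma_j\Big],\qquad\Sigma_j=\theta_j^2\sum_iu_{j-1,i}\,\tau(z_{j,i}),$$

with $\Sigma_j=0$ for $j\le0$.

**Force on suspects.** Let $y_i=(\theta_jg_{j,i})_{0\le j<J}\in\mathbb R^J$, and define

$$\Phi=\sum_i\phi(y_i,v_i),\qquad\phi(y,v)=\int_v^\infty(\|y\|-|r|)_+\,dr.$$

Let $\mathcal C$ be the convex cone $\{(y,v):\|y\|\le v\}$. Checking the ranges $v\ge\|y\|$, $0\le v\le\|y\|$, $-\|y\|\le v\le0$ and $v\le-\|y\|$ gives

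$$\phi(y,v)=\operatorname{dist}\big((y,v),\mathcal C\big)^2-\min(v,0)^2.$$

So $\nabla\phi$ is $4$-Lipschitz. Also $\phi\ge0$, $\phi(0,v)=0$, and for $y$ with nonnegative entries,

$$\partial_v\phi=-(\|y\|-|v|)_+,\qquad0\le\partial_{y_j}\phi\le2y_j. \tag{4}$$

**Objective.** With $A=160\|h'\|_\infty+8$ and $B=\|\chi'\|_\infty+A$, let

$$F=\sum_{j=-q}^J\big[\varrho(\|x_j\|)+\Lambda_j-B\,\Gamma_j\big]+A\,\Phi.$$

In setting (b), every client has $F_k=F$. In setting (a), a link $\Lambda_j$ with $j\le0$ belongs only to the clients $k\equiv j\pmod2$. For those clients it is multiplied by $N$ divided by their number, a factor of at most $3$. All other terms belong to every client. In both settings, $\frac1N\sum_kF_k=F$.

### A.2 Regularity

**Lemma 5.** *There is a universal $C_1$ such that each $\nabla F_k$ is $C_1$-Lipschitz, $\|\nabla F_k\|\le C_1\sqrt M$, and $F(0)-\inf F\le C_1M$.*

*Proof.* Dots denote derivatives along a line with velocity $\dot w$. Let $\xi_j=\|\dot x_j\|$, with $\xi_{-q-1}=0$. For $j\ge0$, let $\omega_j^2$ be the sum of $\dot v_i^2$ over those $i$ with $\theta_j/8<|v_i|<\theta_j/4$, and let $\omega_j=0$ for $j<0$. These intervals are disjoint, so

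$$\sum_j(\xi_j^2+\omega_j^2)\le\|\dot w\|^2. \tag{5}$$

Orthonormality of the tags gives $\theta_j^2\sum_i\dot z_{j,i}^2\le\xi_j^2$.

*Gates.* Since $h\ge0$ and $h''$ is bounded, $(h')^2\le Ch$. Hence both $\psi=h$ and $\psi=h\tau$ satisfy $(\psi')^2\le Ch$ and $|\psi''|\le C$. By Cauchy–Schwarz, $\theta_j^2\sum_i\psi(z_{j,i})$ has first derivative at most $C\sqrt{\mu_j}\,\xi_j$ and second derivative at most $C\xi_j^2$ in absolute value. Where $\mu_j>\gamma$, the gate vanishes locally. So everywhere

$$|\dot\Gamma_j|\le C\xi_j,\qquad|\ddot\Gamma_j|\le C\xi_j^2.$$

For $j\ge1$ we have

$$\dot g_{j,i}=\dot\Gamma_jh+\Gamma_jh'\dot z_{j,i},\qquad\ddot g_{j,i}=\ddot\Gamma_jh+2\dot\Gamma_jh'\dot z_{j,i}+\Gamma_jh''\dot z_{j,i}^2,$$

with $h,h',h''$ evaluated at $z_{j,i}$. The same estimates then give

$$\theta_j^2\sum_ig_{j,i}\le\gamma,\qquad\theta_j^2\sum_i|\dot g_{j,i}|\le C\xi_j,\qquad\theta_j^2\sum_i\big(\dot g_{j,i}^2+|\ddot g_{j,i}|\big)\le C\xi_j^2. \tag{6}$$

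These bounds also hold for $j=0$, because $\theta_0^2p=\gamma$.

*Links.* Put $\zeta_j=\xi_j+\xi_{j+1}+\omega_j$. For $j\ge0$, write $\Sigma_{j+1}=4\theta_j^2\sum_i\chi(g_{j,i})\beta_i$, where

$$\beta_i=\big(1-h(|v_i|/\theta_j)\big)\tau(z_{j+1,i})\in[0,10].$$

Then $\theta_j^2\sum_i(\dot\beta_i^2+|\ddot\beta_i|)\le C\zeta_j^2$. Using $\chi(g)\le\min(1,2g)$, (6) and Cauchy–Schwarz,

$$0\le\Sigma_{j+1}\le80\gamma,\qquad|\dot\Sigma_{j+1}|\le C\zeta_j,\qquad|\ddot\Sigma_{j+1}|\le C\zeta_j^2. \tag{7}$$

The other factors of $\Lambda_{j+1}$ are bounded, with bounded first and second derivatives, where $\|x_{j+1}\|\le3$. So $|\dot\Lambda_{j+1}|\le C\zeta_j$ and $|\ddot\Lambda_{j+1}|\le C\zeta_j^2$ for every link.

*Force.* By (4) and (6), $\sum_i\|y_i\|^2\le\gamma J$ and $|\dot\Phi|\le C\sum_j\xi_j+\sqrt{\gamma J}\,\|\dot v\|$. The derivative $\dot\Phi$ is locally Lipschitz along the line, and almost everywhere

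$$|\ddot\Phi|\le4\sum_i\big(\|\dot y_i\|^2+\dot v_i^2\big)+2\sum_{i,j}\theta_j^2|\ddot g_{j,i}|\le C\|\dot w\|^2.$$

Finally, $\varrho(\|x_j\|)$ has bounded gradient and Hessian. Summing and using (5), we obtain $|\dot F_k|\le C\sqrt M\,\|\dot w\|$ and, almost everywhere on each line, $|\ddot F_k|\le C\|\dot w\|^2$. This proves the first two claims.

For the third, $F\ge-(9+B)M$ everywhere, and $F<0$ whenever all blocks are zero. ∎

### A.3 An unopened gate forces a large gradient

**Lemma 6.** *If $\Gamma_J<1$, then $\|\nabla F\|\ge\gamma/2$.*

*Proof.* Let $j$ be the first index with $\Gamma_j<1$, so that $\Gamma_{j-1}=1$. Let $\rho^2=\theta_j^2\,|\{i:u_{j-1,i}>0\}|$, with $\rho=0$ if $j\le0$. We show that $\|\nabla_vF\|\ge\rho$ and $\|\nabla_{x_j}F\|\ge\gamma-\rho$. Together these prove the lemma.

*Step 1: the hidden weights.* Fix $i$. For any level $l$, if $u_{l,i}>0$ or $\partial_{v_i}u_{l,i}\ne0$, then $g_{l,i}>1/2$ and $|v_i|<\theta_l/4$. Therefore

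$$\|y_i\|-|v_i|\ge\theta_l/4. \tag{8}$$

The derivative $\partial_{v_i}u_{l,i}$ is nonzero for at most one $l$, since it requires $\theta_l/8<|v_i|<\theta_l/4$. That level contributes at most

$$40\|h'\|_\infty\theta_l\le160\|h'\|_\infty(\|y_i\|-|v_i|)$$

to $\partial_{v_i}F$. By (4) and the choice of $A$,

$$\partial_{v_i}F\le-8(\|y_i\|-|v_i|)_+.$$

If $u_{j-1,i}>0$, then (8) gives $\partial_{v_i}F\le-2\theta_{j-1}=-\theta_j$. Hence $\|\nabla_vF\|\ge\rho$.

*Step 2: the block is far from its key.* Suppose $\|x_j-a_j\|\le\gamma$. Since $h(z)\le64z^2$ and the tags are orthogonal to $a_j$, we get $\mu_j\le64\gamma^2\le\gamma/2$. Then $\ell_j\ge1-\gamma-10\mu_j\ge3/4$ and $\|x_j\|\le2$, so $\Gamma_j=1$. This is a contradiction, so $\|x_j-a_j\|>\gamma$.

*Step 3: moving toward the key does not close the gate.* Move $x_j$ with velocity $a_j-x_j$. Then $\dot\lambda_j=1-\lambda_j$ and $\dot z_{j,i}=-z_{j,i}$. Since $h'$ is nonnegative and supported on positive arguments, $\dot h_{j,i}\le0$ and $\dot\mu_j\le0$. The norm $\|x_j\|$ is nonincreasing when it is at least $1$.

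The middle factor of $\Gamma_j$ contributes to $\dot\Gamma_j$ only if $\mu_j\le\gamma$ and $\ell_j\le3/4$. In that case $\lambda_j\le3/4+10\gamma=0.8$, and

$$\dot\ell_j=1-\lambda_j+\theta_j^2\sum_iz_{j,i}\,(h'\tau+h\tau')(z_{j,i})\ge0.2-5\mu_j>0.$$

Thus $\dot\Gamma_j\ge0$.

*Step 4: the outgoing terms do not increase.* Apart from $\varrho(\|x_j\|)+\Lambda_j$, the block $x_j$ enters $F$ only through $\Gamma_j$ and the $h_{j,i}$, in the expression $\Lambda_{j+1}+A\Phi-B\Gamma_j$. Here $\Lambda_{J+1}=0$. Regard $\Gamma_j$ and the $h_{j,i}$ as independent variables.

The expression is nondecreasing in each $h_{j,i}$, by (4) and because $\chi'$ and $\tau$ are nonnegative. If $\mu_j>\gamma$, then $\dot\Gamma_j=0$. Otherwise the derivative of the expression in $\Gamma_j$ is at most

$$40\gamma\|\chi'\|_\infty+2A\gamma-B\le0.$$

Here we used that $\frac12\|x_{j+1}-a_{j+1}\|^2-9<0$ when $\|x_{j+1}\|\le3$. By Step 3, the expression has nonpositive derivative along the motion.

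*Step 5: the incoming terms decrease.* Let $\delta$ be the unit vector in the direction $a_j-x_j$. Orthonormality gives $\|\nabla_{x_j}\Sigma_j\|\le\rho$. So the bracket in $\Lambda_j$ has derivative at most $-\|x_j-a_j\|+\rho\le\rho-\gamma$ along $\delta$.

If $\|x_j\|\le2$, then $\kappa=1$ and $\kappa'=0$, and $\varrho(\|x_j\|)$ does not increase. The total derivative is at most $\rho-\gamma$.

If $\|x_j\|>2$, then $\varrho'=1$, and the norm has derivative at most $(1-\|x_j\|)/(1+\|x_j\|)\le-1/3$. The factor $\kappa(\|x_j\|)$ does not decrease. Where it is not locally zero, (7) shows that the bracket is at most $8-9+80\gamma<0$. The total derivative is therefore at most $\rho-1/3$.

Combining this with Step 4 gives $\partial_\delta F\le\rho-\gamma$. ∎

### A.4 A pruned weight's tag cannot be separated from the key

For $1\le i\le p$, let $\mathcal O_i$ be the open set of points such that $|v_i|<\theta_0/8$ and, for every $j\ge1$,

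$$\|x_j\|>3\qquad\text{or}\qquad|z_{j,i}-\lambda_j|<1/4.$$

Define $F_k^{(i)}$ on all of $\mathbb R^d$ by three substitutions in $F_k$, made at every level for this one index $i$:

- replace $h_{j,i}$ by $1$;
- replace $\tau(z_{j,i})$ by $5-z_{j,i}$;
- replace $1-h(|v_i|/\theta_j)$ by $1$.

**Lemma 7.**

1. *For each $j\ge1$, the function $F_k^{(i)}$ involves $a_j$ and $b_{j,i}$ only through $a_j+\theta_jb_{j,i}$.*
2. *On $\mathcal O_i$, we have $F_k=F_k^{(i)}$.*
3. *If $|I|\ge4^{-J}p$, then $\Gamma_J=0$ on $\bigcap_{i\in I}\mathcal O_i$.*

*Proof.* After the substitutions, $g_{j,i}=\Gamma_j$ and $u_{j,i}=\chi(\Gamma_j)$. The two vectors then occur only in $\ell_j$ and in the bracket of $\Lambda_j$. In both places they occur through

$$\lambda_j+\theta_j^2z_{j,i}=\langle a_j+\theta_jb_{j,i},x_j\rangle.$$

This proves part 1.

For part 2, fix a point of $\mathcal O_i$. The third substitution changes nothing, since $|v_i|<\theta_0/8$. Now fix $j\ge1$. If $\|x_j\|>3$, then $\Gamma_j$, all $g_{j,l}$ and $\Lambda_j$ vanish in both functions.

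Otherwise $|z_{j,i}|\le4$, so the second substitution changes nothing. If $\lambda_j\le1/2$, both versions of $\ell_j$ are at most $\lambda_j$, so both versions of $\Gamma_j$ and of all $g_{j,l}$ vanish. If $\lambda_j>1/2$, then $z_{j,i}>1/4$, so $h_{j,i}=1$ already. This proves part 2.

For part 3, suppose $\Gamma_J>0$. By (3), $\|x_J\|<3$ and $\lambda_J>1/2$, so $h_{J,i}=1$ for all $i\in I$. Then $\mu_J\ge4^J\gamma|I|/p\ge\gamma$, which contradicts (3). ∎

### A.5 Analysis of an arbitrary method

Fix the method's random seed. We use the spherical cap bound [16, Lemma 2.2]. If $\nu$ is uniform on the unit sphere of a subspace of dimension $D'$, then for every fixed $x$ and $0<r<1$,

$$\Pr\big[|\langle\nu,x\rangle|>r\|x\|\big]\le2e^{-D'r^2/2}. \tag{9}$$

**Rounds $1$ to $t$.** For $e\le0$, let $F_k^{[e]}$ be $F_k$ with $\Gamma_j$ replaced by $0$ for all $j\ge e$. This function does not involve the hidden weights, their positions, the tags, or any key $a_j$ with $j>e$. If client $k$ does not own $\Lambda_e$, it does not involve $a_e$ either.

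Consider a simulated run in which each query is answered by some $F_k^{[e]}$, chosen as follows.

- In setting (a), in round $r\le t$, client $k$ uses the index $e\in\{r-q-1,\,r-q\}$ for which it does not own $\Lambda_e$.
- In setting (b), each client's $r$-th query overall, for $r\le St$, uses $e=r-q-1$.

In both settings, a query assigned the index $e$ is a function of the keys $a_j$ with $j<e$. By (9) and a union bound, with probability at least $0.99$ every such query satisfies $|\lambda_j|\le\|x_j\|/8$ for all $j\ge e$.

On this event, each of those blocks has $\|x_j\|>3$ or $\lambda_j<1/2$. By (3), $F_k=F_k^{[e]}$ in a neighborhood of the query. By induction, the true and simulated runs agree through round $t$, and all their queries have $\Gamma_J=0$.

**The purge in round $t$.** The simulated set $P_t$ is independent of the positions of the hidden weights. Since $s_td\ge4K_1$, it contains at least $\lfloor s_td\rfloor-K_1\ge s_td/2$ positions outside the blocks.

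Given $P_t$, the number of hidden weights in it is hypergeometric. Its mean is at least $ps_t/2\ge100$, and its variance is at most its mean. By Chebyshev's inequality, it is at least $ps_t/4$ with probability at least $0.96$.

**Later rounds.** For each $i$, define *run $i$* by continuing the simulated run after round $t$ with answers from the functions $F_k^{(i)}$. For $j\ge1$, let

$$\nu_{j,i}=\frac{b_{j,i}-\theta_ja_j}{\sqrt{1+\theta_j^2}}.$$

Replacing $(a_j,b_{j,i})$ by $\big((a_j+\theta_jb_{j,i})/\sqrt{1+\theta_j^2},\ \nu_{j,i}\big)$ is a fixed rotation of the frame, so the new frame is again uniformly random. Conditioned on its other $p$ vectors, $\nu_{j,i}$ is uniform on the unit sphere of a subspace of dimension $D-p$.

By Lemma 7(1), the queries and output of run $i$ do not depend on $\nu_{j,i}$ under this conditioning. Apply (9) with $r=1/(200\sqrt p)$, and take a union bound over $i$, $j$ and the at most $Q$ points of each run. With probability at least $0.99$, every point of every run $i$ satisfies $|\langle\nu_{j,i},x_j\rangle|\le r\|x_j\|$ for all $j\ge1$. When $\|x_j\|\le3$, this gives

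$$|z_{j,i}-\lambda_j|=\sqrt{1+\theta_j^{-2}}\;|\langle\nu_{j,i},x_j\rangle|\le\frac{3\sqrt{1+200p}}{200\sqrt p}<\frac14.$$

So every point of run $i$ with $v_i=0$ lies in $\mathcal O_i$.

**Combining the events.** All three events hold with probability at least $0.9$. Assume that they do. Let $I$ be the set of indices of hidden weights that belong to $P_t$ and are never regrown afterwards in the true run. Then

$$|I|\ge ps_t/4-R\ge ps_t/8\ge4^{-J}p.$$

Fix $i\in I$. We claim that the true run equals run $i$. They agree through round $t$. If they agree up to a later query, that query has $v_i=0$, so it lies in $\mathcal O_i$. By Lemma 7(2), it receives the same value and gradient in both runs. The claim follows by induction.

Hence the output and all queries after round $t$ lie in $\bigcap_{i\in I}\mathcal O_i$. By Lemma 7(3), they have $\Gamma_J=0$. By Lemma 6, the output and all queries in all rounds satisfy $\|\nabla F\|\ge\gamma/2$.

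This holds with probability at least $0.9$ for every seed. By averaging, some fixed instance has the same property over the randomness of the method.

**Scaling.** Let

$$f_k(w)=\frac{L\alpha^2}{C_1}\,F_k(w/\alpha),\qquad\alpha=\frac1L\sqrt{\frac G{4M}}.$$

Scaling preserves supports, so the argument above applies to $f$. By Lemma 5, each $\nabla f_k$ is $L$-Lipschitz, $\|\nabla f_k\|\le\sqrt G/2$, and $f(0)-\inf f\le G/(4L)$. Thus (A1)–(A5) hold with exact gradients. At all queried points and at the output,

$$\|\nabla f\|^2\ge\frac{\gamma^2G}{16\,C_1^2M}.$$

Since $M\le C(q+\log(1/s_t))$, Theorem 1 follows. ∎

The proof never uses that pruned block coordinates are zero. Translating the blocks therefore gives the same theorem with $\Delta$ measured from any prescribed initialization.

## Appendix B: Proofs of Theorem 2 and Proposition 3

**Proof of Theorem 2.** Each $w_r$ vanishes on $Z_r\supseteq Z_U$. Since $s_{UV}\le2^{-U}$, all weights pruned in the first $UV$ rounds lie in $Z_U$. The output is $K$-sparse and vanishes on $Z_U$. Because $K\le(1-s_T)d$, the remaining purges can avoid its support. So the method is progressive with $R=0$.

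Let $\bar\sigma^2=\sigma^2/(NSV)$. Condition on $Z_0,\dots,Z_{r-1}$ and on the earlier gradients, which together determine $w_{r-1}$. Then $Z_r$ is a uniformly random subset of $Z_{r-1}$ of at most half its size, and it is independent of $\bar g_r$. So each coordinate lies outside $Z_r$ with probability at least $1/2$. The standard descent inequality gives

$$\mathbb Ef(w_r)\le f(w_{r-1})-\frac1{2L}\mathbb E\big\|\nabla f(w_{r-1})\odot\mathbf 1_{Z_r^c}\big\|^2+\frac{\bar\sigma^2}{2L}\le f(w_{r-1})-\frac{\|\nabla f(w_{r-1})\|^2}{4L}+\frac{\bar\sigma^2}{2L}.$$

Summing over $r$,

$$\frac1U\sum_{r=0}^{U-1}\mathbb E\|\nabla f(w_r)\|^2\le\frac{4L\Delta}U+2\bar\sigma^2.$$

On the irrelevant coordinates the true gradient is zero, so the restriction of $w_r$ to them is a sum of martingale differences. Its expected squared norm is at most $U\bar\sigma^2/L^2$. Since $\hat w$ is a best $K$-sparse approximation of $w_r$, the same bound holds for $\mathbb E\|\hat w-w_r\|^2$. By smoothness,

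$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{8L\Delta}U+(4+2U)\bar\sigma^2\le\frac{8L\Delta}U+6U\bar\sigma^2.\qquad∎$$

**Proof of Proposition 3.** Run gradient descent on $f$ from $0$ with step size $1/L$, taking one step per round. Call a weight *used* once its partial derivative has been nonzero at some iterate.

Fix a uniformly random order of the weights. After round $r$, let $P_r$ consist of the first $\lfloor s_rd\rfloor$ unused weights. This is possible because only relevant weights are ever used. A weight is regrown only when it first becomes used, so there are at most $K$ regrowths.

After $t$ rounds, the queried iterate with the smallest gradient has squared gradient norm at most $2L\Delta/t$. Taking $t=T$ proves the first claim.

For the second claim, stop training after round $t$, or earlier if the budget would be exceeded. Output the best queried iterate, and from then on prune outside its support. Every weight regrown by round $t$ is relevant and precedes the $\lfloor s_td\rfloor$-th irrelevant weight in the order. The expected number of such weights is at most

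$$\frac{\lfloor s_td\rfloor\,K}{d-K+1}\le2s_tK.$$

By Markov's inequality, a budget of $4s_tK$ suffices with probability at least $1/2$. ∎
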